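# On the Analysis of Future Entropy Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study future entropy scaling, a procedure of Cao, Valiant, and Liang that uses a regression oracle to bring a language model's entropy into agreement with its log loss, without raising the loss. Their analysis uses three lemmas and a chain of hybrid distributions that splice human prefixes to generated suffixes. We prove the same guarantee from one identity about a single token. The identity does not involve the data distribution, and summing it along a string and averaging gives an exact formula for the calibration error. The formula also shows that the printed statement needs two corrections: an absolute value is missing, and the regression error must be controlled on the tokens that are actually drawn. We show that both corrections are necessary. Neither requires a stronger oracle.

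## 1 Introduction

We study why future entropy scaling calibrates a language model. Braverman et al. (2020) observed that a model's generations can have much more entropy than its log loss on human text would suggest. They removed the gap by fitting one temperature for the whole response, which requires normalizing over exponentially many strings. Cao et al. (2025) replaced this with a token-by-token adjustment that uses a learned prediction of the entropy still to come. Their main theorem (Theorem 5.2 there) says that the adjusted model is nearly calibrated and that its log loss is no worse than before.

Their proof moves from human text to generated text one position at a time. It compares each pair of neighboring hybrids by transforming a gradient inequality between nested expectations. It is natural to ask whether the calibration error can instead be computed directly.

We show that it can. Take the equation that defines the adjusted next-token distribution. Differentiating it and subtracting its mean produce the same quantity, up to a known factor. Combined with the chain rule for entropy, this gives an identity that telescopes along every string. The data distribution enters only at the end, through one expectation. The proof (Appendix A) has four displayed lines and no lemmas.

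To build intuition, we first treat responses of one token. We then state the theorem and compare it with the printed version.

## 2 Preliminaries

We work in the setting of Cao et al. (2025). A prompt $X\sim q$ has a true response $Y\sim p^*_X$, consisting of $T$ tokens from a vocabulary $\mathcal V$ of size $K$. A *prefix of length* $t$ is a prompt followed by $t$ tokens, and $sv$ is the prefix $s$ extended by the token $v$. We write $S_t=(X,Y_1,\dots,Y_t)$ for the prefixes of the true response.

For a model $p$, the per-step and total log losses are

$$\mathcal L_t(p)=\mathbb E[-\log p(Y_t\mid S_{t-1})],\qquad \mathcal L(p)=\sum_{t=1}^T\mathcal L_t(p).$$

Let $H(p)$ be the entropy of the model's response, averaged over the prompt. The calibration error is $\mathrm{EntCE}(p)=H(p)-\mathcal L(p)$.

Given a base model $\hat p$, we want a model $\pi$ with small $|\mathrm{EntCE}(\pi)|$ and with $\mathcal L(\pi)\le\mathcal L(\hat p)$. We take the probabilities of $\hat p$ to be positive. (If some vanish and $\mathcal L(\hat p)$ is finite, restrict each sum over tokens to the support.)

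## 3 Intuition: Responses of One Token

Suppose that $T=1$, fix the prompt, and let $\pi(v)\propto\hat p(v)^{1+\alpha}$. Put $g=-\log\hat p$. The surprisal $\ell=-\log\pi$ equals $(1+\alpha)g$ plus a normalizing constant, and its derivative in $\alpha$ is $\ell'=g-\mathbb E_\pi g$. Hence every token satisfies

$$\ell(v)-H(\pi)=(1+\alpha)\,\ell'(v).$$

Averaging over the data shows that a stationary temperature is calibrated. This is the mechanism behind Theorem 4.4 of Braverman et al. (2020).

In a longer response, a token also changes the entropy $h$ of what follows, so the quantity to compare with its mean is $\ell+h$. Future entropy scaling gives $\ell+f$ the same form, $(1+\alpha)g$ plus a constant, where $f$ is a prediction of $h$. The same calculation therefore applies at every position, with a remainder coming from $h-f$.

## 4 Theory: Future Entropy Scaling

### 4.1 Definitions

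Let $\alpha\in\mathbb R^T$, and let $f$ be a real function on prefixes that vanishes at length $T$. For $sv$ of length $t$, the adjusted model is

$$\pi(v\mid s)=\frac{\hat p(v\mid s)^{1+\alpha_t}\exp(-\alpha_tf(sv))}{Z(s)},\tag{1}$$

where $Z(s)$ normalizes over $v$. Cao et al. write $\hat p^{(\mathrm{ent})}_{\alpha,\hat f}$ for $\pi$, and $\hat f_{t+1}$ for $f$ at length $t$. With $f$ held fixed, $\mathcal L_t(\pi)$ is a function of $\alpha_t$ alone, which we denote by $L_t(\alpha_t)$. Note that $L_t(0)=\mathcal L_t(\hat p)$.

The *future entropy* $h(s)$ is the entropy of the rest of the response when $\pi$ continues from $s$. Thus $\mathbb E\,h(S_0)=H(\pi)$ and $h(S_T)=0$. The *residual* is $r=h-f$, which also vanishes at length $T$.

**Algorithm 1** (Cao et al., 2025). Start from $\alpha=0$ and $f=0$. For $t=T,\dots,1$:

1. Minimize $L_t$, exactly or by descent from $0$, until $\alpha_t$ is $\varepsilon$-stationary. This gives
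$$|L_t'(\alpha_t)|\le\varepsilon,\qquad L_t(\alpha_t)\le L_t(0).\tag{2}$$
2. If $t>1$, draw $n$ true prefixes $s$ of length $t-2$. For each token $v$, label each $s$ with the mean surprisal of $m$ continuations of $sv$ sampled from the current $\pi$. Fit $s\mapsto f(sv)$ to these labels with a regression procedure $\mathcal A$.

Later rounds alter the model only at earlier positions. So (2) remains true at termination, and the labels are unbiased for the future entropy of the final model.

### 4.2 Assumptions

The regression procedure is the one supplied by Assumption 5.1 of Cao et al.

**Assumption 4.1.** For any accuracy $\eta>0$, the procedure $\mathcal A$ takes $\mathrm{poly}(\sigma,1/\eta)$ independent true prefixes, labeled by a target function plus i.i.d. mean-zero noise bounded by $\sigma$. In polynomial time, it returns a predictor whose mean absolute error on a fresh true prefix is at most $\eta$.

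As in the original theorem, this assumption enters through a hypothesis on the error that the predictors attain. A predictor is evaluated both at the true next token $Y_t$ and at a generated one, $\hat Y_t\sim\pi(\cdot\mid S_{t-1})$. We say that $f$ has *test error* $\delta$ if, for every $t$,

$$\mathbb E|r(S_{t-1}Y_t)|\le\delta\quad\text{and}\quad\mathbb E|r(S_{t-1}\hat Y_t)|\le\delta.\tag{3}$$

These are the two bounds that the original proof uses. We say that $f$ has *per-token error* $\eta$ if

$$\mathbb E|r(S_{t-1}v)|\le\eta\quad\text{for every }t\text{ and every fixed }v\in\mathcal V.\tag{4}$$

This is what the separate regressions in step 2 deliver (Appendix B.2 treats the label noise). Summing over $v$ shows that per-token error $\delta/K$ implies test error $\delta$. Assumption 4.1 therefore provides either condition at polynomial cost.

### 4.3 Main theorem

**Theorem 4.2.** *Let $\pi$ be the model returned by Algorithm 1, with each $\alpha_t$ an $\varepsilon$-stationary point. Suppose that the predictors attain either test error $\delta$ or per-token error $2\delta/K$. Then*

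$$|\mathrm{EntCE}(\pi)|\le 2(T-1)\delta+\sum_{t=1}^T|1+\alpha_t|\,\varepsilon,\qquad\mathcal L(\pi)\le\mathcal L(\hat p).$$

The proof is in Appendix A.

*How does this compare with the printed statement?* Cao et al. state the bound $2T\delta+\sum_t(1+\alpha_t)\varepsilon$. Theorem 4.2 implies it whenever all the inverse temperatures $1+\alpha_t$ are nonnegative. Otherwise the printed bound can be negative, so the absolute values are needed.

The other correction concerns the meaning of test error. Their Lemma A.2 assumes (4) with $\eta=\delta$, but its proof uses (3). This step fails because the token drawn depends on the prefix, and can land where the residual is large. No other argument can avoid the resulting factor of $K$.

**Proposition 4.3.** *For all $T,K\ge2$ and $a>0$, there are $q,p^*,\hat p,\alpha,f$ such that (2) holds with $\varepsilon=0$, the per-token error is $a/K$, the residual vanishes at $S_1,\dots,S_T$, and*

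$$|\mathrm{EntCE}(\pi)|=(T-1)\,a\,\frac{e^a}{e^a+K-1}.$$

Take $a=\log K$ and let $K$ grow. The per-token error tends to zero while the calibration error diverges. So the printed bound is false if $\delta$ means per-token error, or error on true prefixes alone. Letting $a\to\infty$ with $K$ fixed shows that the per-token case of Theorem 4.2 has the optimal constant.

*Where is the saving?* The original proof applies stationarity first. It then carries an inequality through rescaling, normalization, passage to joint probabilities, and expansion into sampled suffixes (their Lemma A.2), before combining $T+1$ hybrids. We work with an equality at a fixed prefix, where subtracting a mean removes the normalizer and the chain rule accounts for the whole suffix. The probability of the prefix never enters, and no hybrids are defined. The log loss is compared term by term, which also removes their sequence of partially updated models and Lemma A.3. The invariance in their Lemma A.4 is the observation following Algorithm 1.

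## 5 Additional Related Work

The algorithm and the theorem are due to Cao et al. (2025), and theirs is the only earlier proof that we know. Ours shares its two basic ingredients, the softmax derivative and a telescoping sum. Indeed, the expectation of the left side of (6) below is the difference between two of their hybrids. The principle that stationarity of the log loss yields entropy calibration comes from Braverman et al. (2020).

Telescoping a value function along a trajectory is a standard device in reinforcement learning. It underlies potential-based reward shaping (Ng et al., 1999), the performance difference lemma (Kakade and Langford, 2002), and the entropy-regularized form of that lemma (Mei et al., 2020). We borrow the device, with $h$ as the value function, but invoke none of these results.

Ahmed and Singh (2026) extend the one-step lookahead of Braverman et al. to $k$ steps. Their guarantee matches the base model's lookahead entropy under true and sampled next tokens, which differs from bounding the calibration error of the adjusted model. A recent preprint (arXiv:2612.33043) approaches calibration in the same setting through rejection sampling; we have not compared its analysis with ours.

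## 6 Conclusion

The calibration error of future entropy scaling is exactly a weighted sum of log loss derivatives plus a sum of centered regression residuals. The algorithm makes both small, and the theorem follows. The formula also shows that an error shared by all candidate next tokens has no effect, so a predictor only needs to learn differences in future entropy between candidates.

## A Proofs

For a function $u$ on prefixes, let $\bar u(sv)=u(sv)-\sum_w\pi(w\mid s)\,u(sw)$ be its *centering* over the last token. Centering is linear, and it removes any term that depends only on $s$.

**Proof of Theorem 4.2.** For $sv$ of length $t$, put $\ell(sv)=-\log\pi(v\mid s)$ and $g(sv)=f(sv)-\log\hat p(v\mid s)$. Definition (1) reads

$$\ell(sv)+f(sv)=(1+\alpha_t)\,g(sv)+\log Z(s).\tag{5}$$

Differentiate (5) in $\alpha_t$, holding $f$ fixed. Since $(\log Z(s))'=-\sum_w\pi(w\mid s)g(sw)$, we get $\ell'=\bar g$. Centering (5) therefore gives $\bar\ell+\bar f=(1+\alpha_t)\ell'$.

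By the chain rule for entropy, $h(s)=\sum_w\pi(w\mid s)\,(\ell(sw)+h(sw))$. Using $h=f+r$, we obtain

$$\ell(sv)+h(sv)-h(s)=\bar\ell(sv)+\bar h(sv)=(1+\alpha_t)\,\ell'(sv)+\bar r(sv).\tag{6}$$

Set $sv=S_t$ and sum over $t$. The $h$ terms on the left telescope to $-h(S_0)$, and $\bar r(S_T)=0$. Taking expectations¹ gives

$$\mathcal L(\pi)-H(\pi)=\sum_{t=1}^T(1+\alpha_t)\,L_t'(\alpha_t)+\sum_{t=1}^{T-1}\mathbb E\,\bar r(S_t).\tag{7}$$

Each derivative is at most $\varepsilon$ in absolute value by (2). Each residual term satisfies

$$|\mathbb E\,\bar r(S_t)|\le\mathbb E\sum_v\big|p^*(v\mid S_{t-1})-\pi(v\mid S_{t-1})\big|\,\big|r(S_{t-1}v)\big|\le2\delta.$$

For the last step, use $|p^*-\pi|\le p^*+\pi$ under test error $\delta$, and $|p^*-\pi|\le1$ under per-token error $2\delta/K$. This proves the calibration bound.

Finally, (2) gives $\mathcal L(\pi)=\sum_tL_t(\alpha_t)\le\sum_tL_t(0)=\mathcal L(\hat p)$. ∎

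¹ We use $\mathbb E\,\ell'(S_t)=L_t'(\alpha_t)$, which is immediate for finitely many prompts. In general, $\ell$ is convex in $\alpha_t$, so its difference quotients lie between those at two fixed small increments of opposite sign. These are integrable because $L_t$, being differentiable at $\alpha_t$, is finite nearby. Dominated convergence then applies.

## B Derivations

This appendix justifies the form of the statement. None of it is used in Appendix A.

### B.1 Necessity of the two corrections

For the absolute value, take $T=1$, $\hat p=(2/3,1/3)$, and $p^*=(1/3,2/3)$. The exact minimizer is $\alpha_1=-2$, and $\delta=0$. For any tolerance $\varepsilon>0$, the printed bound would read $0\le-\varepsilon$.

**Proof of Proposition 4.3.** Let the prompt $X$ be a uniformly random token, and let $p^*_X$ be any distribution that never emits $X$. Let $\hat p(v\mid s)\propto\exp(a\mathbf 1\{v=X\})$ at positions $t<T$, and let $\hat p$ be uniform at position $T$. The future entropy of $\hat p$ at length $t$ is then a constant $c_t$. At lengths $1\le t<T$, set

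$$f(sv)=c_t+a\mathbf 1\{v=X\}.$$

At every position, $\hat p(v\mid s)\exp(-f(sv))$ is constant in $v$. By (1), $\pi=\hat p$ for every $\alpha$, so $\alpha=0$ minimizes each $L_t$ exactly.

At lengths below $T$, the residual is $-a\mathbf 1\{v=X\}$. It vanishes on true prefixes, and its mean absolute value for each fixed $v$ is $a/K$. Each position $t<T$ has log loss $\log(e^a+K-1)$, and its entropy is smaller by $ae^a/(e^a+K-1)$. At position $T$, both equal $\log K$. Summing over positions proves the claim. ∎

### B.2 Per-token error from the regression assumption

Cao et al. obtain (4) by applying Assumption 4.1 to the unbiased labels of step 2, once for each position and token. This treats the assumption as covering Monte Carlo noise, whose law depends on the prefix. The literal i.i.d. assumption also suffices, provided that $\mathcal A$ first adds independent uniform noise on $[-1,1]$ to each label.

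To see this, let $W\ge0$ be the surprisal of a sampled continuation. There are at most $K^T$ continuations, so $\Pr(W>T\log K+u)\le e^{-u}$ for $u\ge0$. Hence $(\mathbb E W^2)^{1/2}\le B:=T\log K+\sqrt2$, and the Monte Carlo error $\xi$ of a label satisfies $\mathbb E|\xi|\le B/\sqrt m$.

Shifting the uniform law on $[-1,1]$ by $\xi$ moves it by at most $|\xi|/2$ in total variation. So, given the previous rounds, each dataset is within $nB/(2\sqrt m)$ of one labeled by $h$ plus i.i.d. uniform noise. Assumption 4.1 applies to that dataset with $\sigma=1$.

There are fewer than $TK$ datasets. With $m\ge(TKnB/\gamma)^2$, a union bound gives (4) except with probability $\gamma$, plus the failure probabilities, if any, of the calls to $\mathcal A$.
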